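\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example}{Explanatory example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\sched}{1\,\vert\, r_j,\tilde d_j,\text{fixed order}\,\vert\,\Sigma E}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}

\title{A rounding approach to minimise concave idle energy:\\
short proofs for a fixed task order and a bilinear furnace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of a theorem of Benedikt, Aliko\c{c},
\v{S}\r{u}cha, \v{C}elikovsk\'y and Hanz\'alek. The theorem concerns $n$ tasks
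with release times and deadlines, run on one machine in a fixed order and without
preemption. If the energy of an idle period is a concave function of its length,
then a schedule of least idle energy can be found in $\mathcal{O}(n^3)$ steps,
counting an evaluation of that function as one step. We subtract the preceding
processing times from each start time and round all the resulting numbers with one
common threshold. By Jensen's inequality, at most $2n$ candidate start times per
task suffice, and a single recurrence completes the proof. One more observation
evaluates the recurrence in $\mathcal{O}(n^2)$ steps. We also reprove the companion
theorems for a bilinear furnace model whose maximum power exceeds the power needed
to hold the operating temperature: the unique optimal control cools and then heats
at full power, and its energy is concave in the idle time. Here, one integral
identity takes the place of Pontryagin's principle.
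\end{abstract}

\section{Introduction}

An industrial furnace draws power even while it waits for work. It can be left to
cool, but it must be hot again when the next task starts. The cost of a pause is
therefore a nonlinear function of its length, called the \emph{idle energy
function}, and the timing of the tasks matters even after their order has been
chosen.

\citet{Benedikt2021} proved that the best timing can be found in
$\mathcal{O}(n^3)$ steps whenever this function is concave. They also determined
the optimal control of a bilinear furnace model with sufficient heating power, and
showed that its idle energy function is concave. The first result rests on
shifting and merging blocks of tasks, and on a graph that encodes the resulting
schedules. The second rests on a case analysis of the adjoint equation in
Pontryagin's minimum principle.

Our purpose is to obtain the same results, under the same assumptions, with less
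work. In suitable coordinates, every schedule is an average of schedules lying on
a small grid, and a concave cost at an average is at least its smallest value at
the averaged points. For the furnace, an explicit formula shows that a given amount
of energy yields the highest final temperature when it is supplied as late as
possible.

\subsection{Related work}

The closest work is \citet{Benedikt2021}, to whom Theorems~\ref{thm:main},
\ref{thm:control} and~\ref{thm:concave} below are due. Their scheduling result
extends that of \citet{Gerards2013}, in which the time windows are consecutive
frames of equal length.

In the coordinates used here, the scheduling problem is a form of lot-sizing with
bounded inventory, with idle time in the role of production. For concave costs,
\citet{Love1973} described the structure of optimal production plans by network
flow arguments and obtained a cubic algorithm. \citet{Hwang2012} gave a quadratic
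one. We therefore regard the quadratic bound of Corollary~\ref{cor:quadratic} as a
by-product and claim no priority for it. Dynamic programming over window endpoints
also appears in related problems on gaps \citep{Chrobak2014,Antoniadis2021}.

Rounding all variables with one random threshold is a known way to prove the
integrality of polyhedra; see \citet{Bertsimas1999}, whose examples include minimum
cut and uncapacitated lot-sizing. The geometric fact behind our use of it is known
as well. The feasible region is a marked order polytope \citep{Ardila2011}, and the
vertices of such a polytope have only marked values as coordinates
\citep[see][]{Pegel2016}. What we contribute is the use of threshold rounding to
remove all analysis of blocks from the scheduling proof. Our furnace argument
adapts the familiar variation-of-constants reasoning for linear systems, where heat
supplied later has less time to leak. None of the cited results is needed in the
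proofs.

\subsection{Contributions and outline}

The contributions are as follows.
\begin{enumerate}
\item We prove the $\mathcal{O}(n^3)$ bound for a fixed task order and an
arbitrary concave idle energy function by one rounding lemma and one recurrence
(Lemma~\ref{lem:round} and Theorem~\ref{thm:main}).
\item Under the same assumptions, we show that this recurrence can be evaluated in
$\mathcal{O}(n^2)$ steps (Corollary~\ref{cor:quadratic}).
\item For the bilinear furnace satisfying the power condition~\eqref{eq:power}, we
prove optimality and uniqueness of the control by a direct comparison, and deduce
concavity (Theorems~\ref{thm:control} and~\ref{thm:concave}).
\end{enumerate}
Section~\ref{sec:problem} fixes the notation. Sections~\ref{sec:sched}
and~\ref{sec:furnace}, whose proofs are independent, treat the schedule and the
furnace. Section~\ref{sec:compare} compares the proofs with the earlier ones, and
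Section~\ref{sec:conclusions} closes the article.

\section{Problem statement}\label{sec:problem}

An instance of $\sched$ consists of tasks $1,\dots,n$ and an idle energy function
$E:\Rp\to\Rp$. Task $i$ has a release time $r_i\geq0$, a deadline $\tilde d_i$ and
a processing time $p_i>0$. The tasks run on one machine, without preemption, in
the order of their indices. A \emph{schedule} is thus a real vector
$\bm s=(s_1,\dots,s_n)$ of start times with
\begin{equation}\label{eq:feasible}
r_i\leq s_i\leq \tilde d_i-p_i\quad(1\leq i\leq n),
\qquad s_i+p_i\leq s_{i+1}\quad(1\leq i<n).
\end{equation}
We wish to minimise
\begin{equation}\label{eq:objective}
E_{\mathrm{total}}(\bm s)=\sum_{i=1}^{n-1}E(s_{i+1}-s_i-p_i).
\end{equation}
An arithmetic operation, a comparison or an evaluation of $E$ counts as one step.

\section{Scheduling algorithm and complexity analysis}\label{sec:sched}

We first change coordinates so that the processing times disappear. Then we round
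to a grid and optimise over it.

\subsection{Definitions}

Let $P_i=p_1+\dots+p_{i-1}$, with $P_1=0$, and put
\[
y_i=s_i-P_i,\qquad a_i=r_i-P_i,\qquad b_i=\tilde d_i-p_i-P_i.
\]
We call $y_i$ the \emph{offset} of task $i$ and identify a schedule with its vector
of offsets $\bm y$. Problem \eqref{eq:feasible}--\eqref{eq:objective} becomes
\begin{equation}\label{eq:offsets}
\text{minimise}\quad F(\bm y)=\sum_{i=1}^{n-1}E(y_{i+1}-y_i)
\quad\text{subject to}\quad y_1\leq\dots\leq y_n,\quad y_i\in[a_i,b_i].
\end{equation}

\begin{definition}[Grid schedule]
The \emph{grid} is the set $C=\{a_1,b_1,\dots,a_n,b_n\}$. A \emph{grid schedule}
is a schedule all of whose offsets lie in $C$.
\end{definition}

\subsection{Dominance of grid schedules}

\begin{lemma}\label{lem:round}
If $E$ is concave, then for every schedule $\bm y$ there is a grid schedule
$\bm y'$ with $F(\bm y')\leq F(\bm y)$.
\end{lemma}

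\begin{proof}
For $\theta\in(0,1)$, define $R_\theta:[\min C,\max C]\to C$ as follows. Points of
$C$ stay in place. A point $z$ strictly between consecutive grid points $c<c'$ goes
to $c'$ if $\theta<(z-c)/(c'-c)$, and to $c$ otherwise. In both cases,
$\int_0^1R_\theta(z)\,d\theta=z$.

The map $R_\theta$ is non-decreasing and fixes every $a_i$ and $b_i$, so it
preserves all the constraints in~\eqref{eq:offsets}. Hence
$\bm y^\theta=(R_\theta(y_1),\dots,R_\theta(y_n))$ is a grid schedule. It takes
finitely many values as $\theta$ varies, and its average is $\bm y$. Since $F$ is
concave, the finite form of Jensen's inequality gives
\[
\int_0^1F(\bm y^\theta)\,d\theta\leq F(\bm y).
\]
Thus $F(\bm y^\theta)\leq F(\bm y)$ for some $\theta$.
\end{proof}

\subsection{Finding an energy-optimal grid schedule}

\begin{theorem}\label{thm:main}
If $E$ is concave, then in $\mathcal{O}(n^3)$ steps one can find an optimal
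schedule for $\sched$ or determine that no schedule exists.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:round}, it suffices to search the grid schedules. Let
$W_i=C\cap[a_i,b_i]$. For $z\in W_i$, let $D_i(z)$ be the least value of
$\sum_{j<i}E(y_{j+1}-y_j)$ over the sequences $y_1\leq\dots\leq y_i=z$ with
$y_j\in W_j$, where $\min\emptyset=\infty$. Then $D_1(z)=0$, and splitting on the
value $w$ of $y_{i-1}$ gives
\begin{equation}\label{eq:dp}
D_i(z)=\min\{D_{i-1}(w)+E(z-w)\;:\;w\in W_{i-1},\ w\leq z\}\qquad(i\geq2).
\end{equation}
There are at most $2n^2$ entries, each a minimum of at most $2n$ terms. The
optimal value is $\min_{z\in W_n}D_n(z)$, which is infinite exactly when there is
no schedule. Otherwise, tracing back the minimisers gives optimal offsets, and
$s_i=y_i+P_i$.
\end{proof}

This completes the proof of the main theorem. In fact, most of the minima
in~\eqref{eq:dp} need not be computed.

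\begin{corollary}\label{cor:quadratic}
If $E$ is concave, then $\sched$ can be solved in $\mathcal{O}(n^2)$ steps.
\end{corollary}

\begin{proof}
Before forming the grid, replace $a_i$ by $\max_{j\leq i}a_j$ and $b_i$ by
$\min_{j\geq i}b_j$. This leaves the feasible set of~\eqref{eq:offsets} unchanged
and makes both sequences non-decreasing. So, for each $z\in C$, the indices $i$
with $z\in W_i$ are consecutive. We claim that
\begin{equation}\label{eq:copy}
D_i(z)=D_{i-1}(z)+E(0)\qquad\text{for } z\in W_{i-1}\cap W_i.
\end{equation}
Given this, \eqref{eq:dp} is needed at most once for each grid point, and every
other entry takes constant time. The bound follows.

To prove~\eqref{eq:copy}, take any sequence admitted in the definition of $D_i(z)$
and raise $y_{i-1}$ to $z$. The sequence is still admitted, so it is enough to
check that its cost does not grow. If $i=2$, the only idle period shrinks to zero,
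and $E$ is non-decreasing because it is concave and non-negative on a half-line.
If $i>2$, two idle periods $g,h$ become $g+h,0$. Write $g=\lambda(g+h)$ with
$\lambda\in[0,1]$. Adding the concavity inequalities
\[
E(g)\geq\lambda E(g+h)+(1-\lambda)E(0),\qquad
E(h)\geq(1-\lambda)E(g+h)+\lambda E(0)
\]
gives $E(g+h)+E(0)\leq E(g)+E(h)$, as required.
\end{proof}

The last inequality is a special case of the exchange inequality used by
\citet{Gerards2013} and \citet{Benedikt2021}.

\begin{example}
The four-task instance of \citet{Benedikt2021} has $\bm r=(0,15,45,80)$,
$\tilde{\bm d}=(20,40,70,100)$ and $\bm p=(10,15,5,10)$. Hence
\[
W_1=\{0,5,10\},\quad W_2=\{5,10,15\},\quad W_3=\{20,40\},\quad W_4=\{50,60\}.
\]
For $E(t)=\sqrt t$, the recurrence gives $D_2(10)=0$, $D_3(20)=\sqrt{10}$ and the
optimum $D_4(50)=\sqrt{10}+\sqrt{30}$. It is attained at $\bm y=(10,10,20,50)$,
i.e.\ at $\bm s=(10,20,45,80)$.
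\end{example}

\begin{remark}
We have not assumed that $E(0)=0$, that $E$ is continuous at $0$, or that the data
are integers. In particular, taking $E(0)=0$ and $E(t)=1$ for $t>0$ minimises the
number of idle periods of positive length.
\end{remark}

\begin{remark}
The proofs of Lemma~\ref{lem:round} and Theorem~\ref{thm:main} are unchanged if
each idle period has its own concave function $E_i$. The proof of
Corollary~\ref{cor:quadratic} does use a common function.
\end{remark}

\section{Electric furnaces: optimal control and energy function}\label{sec:furnace}

To apply Section~\ref{sec:sched} to a furnace, we need to know its idle energy
function and to check that it is concave.

\subsection{The bilinear model}

Let $x$ be the furnace temperature above ambient and $u$ the input power. The
model studied by \citet{Benedikt2021} is
\begin{equation}\label{eq:system}
\dot x=-\alpha x+(\beta-\rho x)u,\qquad 0\leq u\leq\bar u,
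\end{equation}
with constants $\alpha,\beta,\rho,\bar u>0$. As in that paper, we assume that full
power more than compensates for the losses at the operating temperature $x_0>0$:
\begin{equation}\label{eq:power}
(\beta-\rho x_0)\bar u>\alpha x_0 .
\end{equation}
Put $\kappa=\alpha+\rho\bar u$ and $\bar x=\beta\bar u/\kappa$. At full power the
model reads $\dot x=\kappa(\bar x-x)$, and \eqref{eq:power} says that $x_0<\bar x$.

Controls are measurable functions, identified when they agree almost everywhere,
and trajectories are absolutely continuous. For an idle period of length $t_f$, a
control is \emph{admissible} if it takes $x(0)=x_0$ to $x(t_f)=x_0$. Its energy is
$J(u)=\int_0^{t_f}u(t)\,dt$, and $E(t_f)$ is the least energy of an admissible
control.

\subsection{Minimum-energy control and concavity of its energy}

\begin{theorem}\label{thm:control}
Consider system~\eqref{eq:system} under assumption~\eqref{eq:power}. For each
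$t_f>0$, the equation
\begin{equation}\label{eq:switch}
x_0=e^{-\kappa(t_f-t_{sw})}\left(x_0e^{-\alpha t_{sw}}-\bar x\right)+\bar x
\end{equation}
has a unique real solution $t_{sw}$. It lies in $(0,t_f)$ and satisfies
\begin{equation}\label{eq:derivative}
\frac{dt_{sw}}{dt_f}=1-\frac{\alpha x_0}{(\beta e^{\alpha t_{sw}}-\rho x_0)\bar u}.
\end{equation}
The control $u^*$ equal to $0$ on $[0,t_{sw})$ and to $\bar u$ on $[t_{sw},t_f]$
is the unique admissible control of least energy.
\end{theorem}

\begin{proof}
\emph{Switching time.} Equation~\eqref{eq:switch} can be written as
$e^{\kappa(t_f-t_{sw})}(\bar x-x_0)=\bar x-x_0e^{-\alpha t_{sw}}$. For
$t_{sw}\leq0$, the left side exceeds $\bar x-x_0$ and the right side does not. For
$t_{sw}>0$, the equation says that $t_f=\tau(t_{sw})$, where
\[
\tau(\sigma)=\sigma+\frac1\kappa\log\frac{\bar x-x_0e^{-\alpha\sigma}}{\bar x-x_0},
\qquad
\tau'(\sigma)=1+\frac{\alpha x_0}{(\beta e^{\alpha\sigma}-\rho x_0)\bar u-\alpha x_0}.
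\]
We have $\tau(0)=0$, and $\tau'>1$ on $\Rp$ by~\eqref{eq:power}. So the unique
solution is $t_{sw}=\tau^{-1}(t_f)\in(0,t_f)$, and its derivative
$1/\tau'(t_{sw})$ is~\eqref{eq:derivative}. Under $u^*$, the furnace cools to
$x_0e^{-\alpha t_{sw}}$ and then heats to the right side of~\eqref{eq:switch}.
Hence $u^*$ is admissible.

\emph{Optimality and uniqueness.} For a control $u$, let
$U(t)=\int_t^{t_f}u(\eta)\,d\eta$ be the energy supplied after time $t$.
By~\eqref{eq:system}, the function $q=\beta-\rho x$ satisfies the linear equation
$\dot q=\alpha\beta-(\alpha+\rho u)q$. Therefore
\begin{equation}\label{eq:identity}
q(t_f)=q(0)\,e^{-\alpha t_f-\rho U(0)}
+\alpha\beta\int_0^{t_f}e^{-\alpha(t_f-t)-\rho U(t)}\,dt .
\end{equation}
Suppose that $u$ is admissible and $J(u)\leq J(u^*)$. Then, for every $t$,
\[
U(t)\leq\min\{\bar u\,(t_f-t),\,J(u^*)\}=U^*(t),
\]
where $U^*$ belongs to $u^*$. Both controls have $q(0)=q(t_f)=\beta-\rho x_0$,
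which is positive by~\eqref{eq:power}. Thus the first term and the integrand on
the right of~\eqref{eq:identity} are at least as large for $u$ as for $u^*$, while
the totals agree. The integrands are continuous, so they coincide. Hence $U=U^*$,
and $u=u^*$ almost everywhere.
\end{proof}

\begin{theorem}\label{thm:concave}
For system~\eqref{eq:system} under assumption~\eqref{eq:power}, the idle energy
function is $E(t_f)=\bar u\,(t_f-t_{sw}(t_f))$, where $t_{sw}(0)=0$. It is concave
on $\Rp$.
\end{theorem}

\begin{proof}
The formula is $J(u^*)$. The function $t_{sw}=\tau^{-1}$ is continuous and
increasing on $\Rp$, and \eqref{eq:derivative} gives
$E'(t_f)=\alpha x_0/(\beta e^{\alpha t_{sw}}-\rho x_0)$. The denominator is
positive and increasing, so $E'$ is decreasing.
\end{proof}

Consequently, a fixed sequence of tasks on such a furnace can be timed optimally
with $\mathcal{O}(n^2)$ operations and evaluations of $E$. Each evaluation amounts
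to inverting the explicit increasing function $\tau$.

\section{Comparison to the earlier proofs}\label{sec:compare}

The scheduling proof of \citet{Benedikt2021} divides a schedule into blocks. It
moves them one at a time until each contains a task at an end of its window, which
calls for a rule for the direction of each move, a treatment of collisions and a
termination argument. It then builds a graph with three families of edges, each
with its own feasibility test, and proves two lemmas relating paths to schedules.
The lot-sizing route of \citet{Love1973} likewise begins with a structure theorem
for optimal plans and then searches among plans with that structure.

Lemma~\ref{lem:round} moves all tasks at once, and feasibility follows from the
monotonicity of a single map. It needs no description of extreme points and no
prior knowledge that an optimum exists. Its conclusion restricts each offset
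separately. For this reason, recurrence~\eqref{eq:dp} links only consecutive tasks,
and the only test between them is $w\leq z$.

For the furnace, the earlier proof solves the adjoint equation, shows that the
switching function is monotone and examines four ranges of the initial adjoint
value. Identity~\eqref{eq:identity} replaces these steps. Since it compares $u^*$
with every competitor, it yields existence, optimality and uniqueness together,
whereas the minimum principle by itself supplies only necessary conditions.

\section{Conclusions}\label{sec:conclusions}

For a fixed task order and a concave idle energy function, polynomial solvability
comes down to one fact: each schedule is an average of schedules whose offsets are
among the at most $2n$ shifted window endpoints. For the bilinear furnace with
sufficient power, the optimal control follows from the monotonicity of the final
temperature in the energy supplied after each instant. Beyond a standard
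recurrence, the proofs use only Jensen's inequality and elementary calculus for a
scalar linear differential equation.

\end{document}
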